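# Minimax Regret for Online Survival Analysis: The Number of Events Is the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online survival analysis, a learner forecasts the hazards of the individuals at risk and is compared with the best log-linear hazard model. Existing regret bounds depend on the length of the study, the size of the gradients and exp-concavity constants. We ask whether the number $m$ of observed events can replace all three. For covariates in the unit ball of $\mathbb R^d$ and parameters of norm at most $D$, we prove that the minimax regret is of order $d\log(1+D\sqrt m/d)$ for all $d$, $m$ and $D$. The data are adversarial, and neither the cohort size nor the follow-up is bounded. An explicit mixture attains this rate, with the sharp constant when $m$ and $d$ are large. We also determine the price of censored individuals. With many events it vanishes, and we compute the regret up to $o(1)$. With $m\le d$ events, they raise the coefficient of $\log D$ from $m$ to exactly $d-(d-m)2^{-m}$. Finally, for $d\ge2$, the minimax regret of forecasts that stay inside the model is exactly $D\sqrt m$.

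*Keywords: online learning, survival analysis, minimax regret, censoring, improper learning.*

## 1. Introduction

Survival analysis studies the time until an event when many individuals are censored before the event occurs. A basic principle of the field is that the size of a study is its number of events. For instance, the usual power calculation for the Cox model [2] prescribes how many events must be observed, however many patients or years this takes [16].

Online learning measures a forecaster by its regret, the excess of its cumulative loss over that of the best fixed parameter. Fernandez, Gaillard, de Vilmarest and Wintenberger [4] connected the two fields. They cut the negative log-likelihood of the hazard model $\exp(\theta^Tx_i(t))$ into $n$ calendar intervals and apply the Online Newton Step. For their algorithm SurvONS they state a regret bound of order
$$\min_\gamma\Big\{\frac{d\log n}{\gamma}+\gamma G^2D^2n_\gamma\Big\},$$
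where $G$ bounds the gradients and $n_\gamma$ counts the intervals whose curvature constant is below $\gamma$. The constant $G$ can be as large as $e^D$ times the number of individuals at risk, and the curvature can be arbitrarily small.

In this paper, we ask whether the classical principle holds for the regret: **what is the minimax regret of a study of which we only know that it has at most $m$ events?** The answer is not obviously finite, because an adversary can add any amount of loss and of curvature through individuals who never have an event.

Our first contribution shows that two changes to the protocol of [4] are needed. The forecaster must update within the calendar intervals, and it must leave the log-linear model. We compute the exact minimax regret when either change is forbidden (Theorem 1). Secondly, with both changes, we give an algorithm whose regret is $O(d\log(1+D\sqrt m/d))$ on every data set (Theorem 2). Thirdly, we prove that this is optimal. We find the order of the minimax regret for every cohort size (Theorem 3), and its sharp form for many events, for few events and in high dimension (Theorems 4–6). The case of few events needs a different algorithm and reveals a phenomenon specific to censoring: for large $D$, a single event forces more than half of the regret that $d$ events can force.

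The closest literature concerns uncensored regression. Kakade and Ng [7] bound the regret of Bayesian mixtures by comparison with a Gaussian distribution, and we use their variational argument. Their bound pays the curvature of the loss in every round. The logistic regression bounds of Foster et al. [5], Shamir [17] and Drmota et al. [3] also grow with the number of rounds. Lower bounds for proper learners were given by Hazan et al. [6] and, in models that include Poisson regression, by Marsden et al. [11]. Our lower bounds start from Shtarkov's integral [18] and use the standard splitting into orthogonal subproblems, as in [12]. For a fixed design the asymptotics of this integral go back to Rissanen [15], and Mourtada [13] characterizes its order for Gaussian location models. Recent work on online survival data [14, 19] treats bandits and inference under stochastic assumptions. To our knowledge, no minimax regret in terms of the number of events was known.

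## 2. Background on hazard forecasting

### 2.1 Notation

Let $\mathcal X,\Theta\subset\mathbb R^d$ be compact. A *data set* consists of finitely many individuals, numbered in order of arrival. Individual $i$ has an arrival time $\tau_i\ge0$, an observed time $u_i\in(\tau_i,\infty)$, an event indicator $\delta_i\in\{0,1\}$ and left-continuous covariates $x_i(t)\in\mathcal X$. It is *at risk* at time $t$ if $\tau_i<t\le u_i$. We assume that the event times are distinct, and we make no stochastic assumption.

Unless stated otherwise, $\mathcal X$ is the Euclidean unit ball $\mathbb B$ and $\Theta=D\mathbb B$ with $D>0$. The symbols $\gtrsim$ and $\asymp$ hide positive absolute constants.

### 2.2 Likelihood

A *forecaster* $h$ gives each individual at risk at time $t$ a hazard $h_i(t)\in[0,\infty)$. This hazard is a Borel function of $t$ and of the data observed strictly before $t$. These data determine the current risk set and its covariates. The loss is the negative log-likelihood
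$$\ell(h)=\sum_i\Big(-\delta_i\log h_i(u_i)+\int_{\tau_i}^{u_i}h_i(s)\,ds\Big).$$
We write $\ell(\theta)$ for the loss of $h_i(t)=\exp(\theta^Tx_i(t))$, and $\ell_{<t}$ for the part of a loss incurred strictly before $t$.

### 2.3 Minimax regret

**Definition 1.** For $m\ge1$, let
$$R_m=\inf_h\ \sup\Big\{\ell(h)-\min_{\theta\in\Theta}\ell(\theta)\Big\},$$
where the supremum is over all data sets with at most $m$ events. For $N\ge m$, we define $R_{m,N}$ in the same way over the data sets with at most $m$ events, at most $N$ individuals and covariates constant in time.

Thus $R_{m,m}\le R_{m,N}\le R_m$. All our lower bounds use constant covariates.

## 3. Restricted forecasters

### 3.1 Setting

A forecaster is *proper* if $h_i(t)=\exp(\theta(t)^Tx_i(t))$ for some $\theta(t)\in\Theta$ common to all individuals. It is *frozen* if at each integer time $t-1$ it chooses a function $f_t$, and then uses $h_i(s)=f_t(x_i(s))$ throughout $(t-1,t]$. For forecasters that are both proper and frozen, our regret is that of [4], the horizon $n$ acting as a censoring time.

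### 3.2 Exact values

**Theorem 1.** *Let $d\ge2$. Over data sets with at most $m$ events, the minimax regret equals*

1. *$+\infty$ for proper frozen forecasters;*
2. *$2Dm$ for frozen forecasters;*
3. *$D\sqrt m$ for proper forecasters.*

*The last value is attained by*
$$\theta(t)\in\arg\min_{\|\theta\|\le D}\Big\{\ell_{<t}(\theta)-\sqrt{k_t(D^2-\|\theta\|^2)}\Big\},\tag{1}$$
*where $m-k_t$ is the number of events before $t$.*

The first statement does not contradict [4], where the gradients are bounded. The value $D\sqrt m$ is also that of online *linear* optimization with $m$ rounds, and our proof uses the potential and the adversary of Abernethy et al. [1] for that game. The time between events costs nothing, in line with the continuous-time analysis of [9]. The proof is in Appendix A.

## 4. The frailty mixture algorithm

### 4.1 Mixtures of hazards

Given a measurable family of forecasters $(h^a)$ and a prior $\pi$, their *mixture* is
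$$h_i(t)=\frac{\int h_i^a(t)\,e^{-\ell_{<t}(h^a)}\pi(da)}{\int e^{-\ell_{<t}(h^a)}\pi(da)}.\tag{2}$$
In all our uses both integrals are finite and the denominator is positive. The following identity is the usual chain rule.

**Lemma 1.** *The mixture satisfies $\ell(h)=-\log\int e^{-\ell(h^a)}\pi(da)$. Hence $\ell(h)\le\int\ell(h^a)\rho(da)+\mathrm{KL}(\rho\,\|\,\pi)$ for every probability $\rho$.*

### 4.2 The algorithm

We mix hazards that lie slightly below those of the model.

> **Algorithm 1 (frailty mixture).**
> **Input:** a positive definite matrix $\Sigma$, and a prior $\pi$ on $\mathbb R^d$ with all exponential moments finite.
> **Forecast:** the mixture (2) of
> $$h_i^a(t)=\exp\big(a^Tx_i(t)-\tfrac12x_i(t)^T\Sigma x_i(t)\big),\qquad a\in\mathbb R^d.$$

If $a\sim\mathcal N(\theta,\Sigma)$, then $h^a$ is the hazard of $\theta$ multiplied by a log-normal factor, or frailty, of mean one. The integral terms of the two losses therefore agree on average, and only the events are charged.

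**Lemma 2.** *On every data set and for every $\theta\in\mathbb R^d$, Algorithm 1 satisfies*
$$\ell(h)-\ell(\theta)\le\frac12\sum_i\delta_i\,x_i(u_i)^T\Sigma x_i(u_i)+\mathrm{KL}\big(\mathcal N(\theta,\Sigma)\,\|\,\pi\big).$$

To tune the algorithm, we set
$$z=\frac{D\sqrt m}{d},\qquad\beta=\frac{z+\sqrt{z^2+4}}2,\qquad\psi(z)=\log\beta+\frac z{2\beta}.$$
We have $z=\beta-1/\beta$, $\psi'(z)=1/\beta$ and $\max(1,z)\le\beta\le1+z$. Therefore $\psi(z)\sim z$ at zero, and
$$\log(1+z)\le\psi(z)\le\min\big\{2\log(1+z),\ \log(1+z)+\tfrac12\big\}.$$

**Theorem 2.** *Let $\sigma^2=dz/(m\beta)$. Algorithm 1 with $\Sigma=\sigma^2I_d$ and $\pi=\mathcal N(0,\beta^2\sigma^2I_d)$ has regret at most $d\psi(z)$ on every data set with at most $m$ events. Thus*
$$R_m\le d\,\psi\Big(\frac{D\sqrt m}d\Big).$$
*Without knowing $m$, one forecaster achieves $d\psi(\sqrt2z)+2\log(3+\log_2m)$ for all $m\ge1$ simultaneously.*

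The same device applies outside the exponential model.

**Corollary 1.** *Suppose that each round reveals a finite list $x_1,\dots,x_K\in\mathbb B$, after which one item is selected. Suppose that the selected vector is nonzero in at most $m$ rounds. Then, whatever the number of rounds, logarithmic-loss regret at most $d\psi(z)$ is achievable against the probabilities $e^{\theta^Tx_i}/\sum_le^{\theta^Tx_l}$, $\|\theta\|\le D$.*

When the lists are the risk sets, this is Cox's partial likelihood. When they have the form $\{0,x\}$, it is logistic regression and $m$ is the number of positive labels. For $n$ rounds of logistic regression, the argument of [7] gives this bound with $n/4$ in place of $m$. The proofs for this section are in Appendix B.

## 5. Optimal regret

The results of this section are proved in Appendix C.

### 5.1 The size of the cohort

**Theorem 3.** *For all $d\ge1$, $D>0$ and $1\le m\le N$,*
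$$R_{m,N}\asymp\min\Big\{d\log\Big(1+\frac{D\sqrt m}d\Big),\ \ m\log\frac Nm+m\log\Big(1+\frac D{\sqrt m}\Big)\Big\}.$$
*In particular, $R_m\asymp d\log(1+z)$. If $m\ge d$, then*
$$d\log(1+z/2)\le R_{m,m}\le R_m\le d\log(1+z)+d/2.\tag{3}$$

With at least one event per covariate, enlarging the cohort adds only $O(d)$ to the regret. With fewer events, the regret can grow logarithmically in $N$ before it saturates.

### 5.2 Many events

For a general $\mathcal X$, let $M$ maximize the determinant over the convex hull of $\{xx^T:x\in\mathcal X\}$. This is the information matrix of a D-optimal design [8]. For the unit ball, $M=I_d/d$.

**Theorem 4.** *Let $\mathcal X$ be compact and span $\mathbb R^d$, and let $\Theta$ be convex and compact with nonempty interior. As $m\to\infty$, both $R_m$ and $R_{m,m}$ equal*
$$\frac d2\log\frac m{2\pi}+\log\mathrm{Vol}(\Theta)+\frac12\log\det M+o(1).$$

This is Rissanen's expression [15] for an uncensored sample with a fixed D-optimal design. Adaptive arrivals, censoring and time-varying covariates together add only $o(1)$ to it.

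### 5.3 Few events

**Theorem 5.** *Let $\kappa(d,m)=d-(d-m)2^{-m}$. For $1\le m\le d\le D$,*
$$-8md\ \le\ R_m-\kappa(d,m)\log\frac Dd\ \le\ 6md.$$

For fixed $m\le d$ and $D\to\infty$, the proof of Theorem 3 gives $R_{m,m}=m\log D+O(1)$. Censored individuals therefore raise the coefficient from $m$ to $\kappa(d,m)$, which is already $(d+1)/2$ for one event.

The formula has a geometric explanation. Suppose that the covariates of the risk set cover the sphere. The time of the first event reveals $\|\theta\|$, and the identity of the individual reveals the direction of $\theta$ up to an angle of order $D^{-1/2}$. What remains is a disc of dimension $d-1$ and radius of order $\sqrt D$, on which the adversary can start again. The upper bound shows that no adversary does better.

### 5.4 High dimension

**Theorem 6.** *As $\min(m,d)\to\infty$,*
$$\sup_{D>0}\Big|\frac{R_m}{d\,\psi(D\sqrt m/d)}-1\Big|\longrightarrow0.$$

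No relation between $m$, $d$ and $D$ is required. By Theorem 1, proper forecasters are optimal to first order in this limit exactly when $D\sqrt m=o(d)$.

### 5.5 Comparison of regret bounds

Table 1 collects the four protocols. The regret is logarithmic in $m$ only when both restrictions are removed.

| | Proper | Arbitrary hazards |
|---|---|---|
| Frozen on each interval | $+\infty$ | $2Dm$ |
| Updated continuously | $D\sqrt m$ | $\asymp d\log(1+D\sqrt m/d)$ |

**Table 1:** Minimax regret with at most $m$ events and $d\ge2$.

## 6. Conclusions

The number of events is the horizon of online survival analysis. It bounds the regret without any condition on exp-concavity, follow-up or cohort size. Censored individuals change the order of the regret only when there are fewer events than covariates.

Two questions remain open. When $m$ is fixed and $D$ grows in proportion to $d$, we determine the order of $R_m$ but not its leading constant. We have also not analysed the running time of Algorithm 1, which requires integrals against a log-concave distribution.

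## Appendix A. Restricted forecasters

### A.1 Proof of Theorem 1

*Frozen forecasters.* Suppose that $f_1(x)>e^{-D}$ for some unit vector $x$, which is always the case for a proper forecaster. Let $N$ individuals with covariate $x$ arrive at time $1/2$ and be censored at time $1$. The regret is $N(f_1(x)-e^{-D})/2$, which is unbounded in $N$.

Otherwise, let $m$ individuals with the same unit covariate $x$ have events in the first interval, each after a time $\varepsilon$ at risk. The regret against $Dx$ is at least $2Dm-m\varepsilon e^D$, and we let $\varepsilon\to0$. Conversely, the constant hazard $e^{-D}$ never exceeds the hazard of any $\theta\in\Theta$, and it loses at most $2D$ per event.

*Proper forecasters, lower bound.* Repeat the following $m$ times. Choose a unit vector $x$ orthogonal to the sum of the previous event covariates, and enrol two individuals with covariates $\pm x$. After a time $\varepsilon$, give the event to one whose forecast hazard is at most $1$, and censor the other. Then $\ell(h)\ge0$. The event covariates have a sum of norm $\sqrt m$, so $\min_\theta\ell(\theta)\le-D\sqrt m+2m\varepsilon e^D$.

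*Proper forecasters, upper bound.* Take the minimizer of least norm in (1), and let $\Phi(t)$ be the minimum value. Then $\Phi(0)=-D\sqrt m$, and the final value of $\Phi$ is at most $\min_\theta\ell(\theta)$. It suffices to show that the increments of $\Phi$ dominate those of $\ell(h)$.

Between events $\Phi$ is Lipschitz, and for $s<t$,
$$\Phi(t)-\Phi(s)\ge\ell_{<t}(\theta(t))-\ell_{<s}(\theta(t)).$$
Divide by $t-s$ and let $s\uparrow t$. Left-continuity gives $\Phi'(t)\ge\sum_{i\text{ at risk}}h_i(t)$ almost everywhere.

Now consider an event at time $t$ with covariate $x$. Here $k=k_t\ge1$, so $\theta(t)$ is an interior point. With $S=-\nabla\ell_{<t}(\theta(t))$, stationarity gives $\theta(t)=DS/\sqrt{\|S\|^2+k}$. Let $c-S^T\theta$ be the tangent of $\ell_{<t}$ at $\theta(t)$, so that $\Phi(t)=c-D\sqrt{\|S\|^2+k}$. Convexity, the Cauchy–Schwarz inequality and the concavity of the square root give
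$$\Phi(t+)\ge c-D\sqrt{\|S+x\|^2+k-1}\ge c-D\sqrt{\|S\|^2+k+2S^Tx}\ge\Phi(t)-\theta(t)^Tx.$$
The last term is the loss of the forecaster at the event. ∎

## Appendix B. The frailty mixture algorithm

### B.1 Proof of Lemma 1

Let $Y(t)$ be the denominator in (2), so that $Y(0)=1$. On an interval without events, Tonelli's theorem gives
$$Y(s)-Y(t)=\int_s^tY(v)\sum_{i\text{ at risk}}h_i(v)\,dv.$$
Hence $-\log Y$ increases by $\int_s^t\sum_ih_i(v)\,dv$. An event of individual $i$ multiplies $Y$ by $h_i(u_i)$. Adding the increments proves the identity, and Jensen's inequality gives the bound. ∎

### B.2 Proof of Lemma 2

Let $\rho=\mathcal N(\theta,\Sigma)$ and $x=x_i(t)$. Then
$$\mathbb E_\rho h_i^a(t)=e^{\theta^Tx},\qquad\mathbb E_\rho\log h_i^a(t)=\theta^Tx-\tfrac12x^T\Sigma x.\tag{4}$$
Insert these identities into Lemma 1. ∎

### B.3 Proof of Theorem 2

The first term in Lemma 2 is at most $m\sigma^2/2=dz/(2\beta)$. Since $D^2/(d\sigma^2)=z\beta=\beta^2-1$, the second term is
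$$d\log\beta+\frac{d\sigma^2+\|\theta\|^2}{2\beta^2\sigma^2}-\frac d2\le d\log\beta.$$
For the last statement, mix the algorithms tuned for $2^j$ events, $j\ge0$, with weights $1/((j+1)(j+2))$. Their prior variances are bounded, so the mixture is well defined. Apply Lemma 1 and keep the term $j=\lceil\log_2m\rceil$. ∎

### B.4 Proof of Corollary 1

Let expert $a$ use probabilities proportional to $\exp(a^Tx_i-\sigma^2\|x_i\|^2/2)$, and take the Bayesian mixture with the prior of Theorem 2. By (4) and Jensen's inequality, the $\rho$-average of the log-normalizer is at most $\log\sum_le^{\theta^Tx_l}$. The average excess loss in a round with selected vector $x$ is thus at most $\sigma^2\|x\|^2/2$. We conclude as in B.3. ∎

## Appendix C. Optimal regret

### C.1 Preliminary lemmas

In a *stage*, a list of individuals with constant covariates $x_1,\dots,x_K$ arrives together. After a time $T>0$, individual $i$ has an event and the others are censored. The *outcome* is $(T,i)$, and the next stage starts immediately.

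For a fixed sequence of lists, we integrate over outcomes with Lebesgue and counting measures. Then $p_\theta=e^{-\ell(\theta)}$ is a probability density.

**Lemma 3** (Shtarkov's argument). *Fix a sequence of lists. For every forecaster and every measurable $w\ge0$, the supremum of $\ell(h)+\log w$ over $\{w>0\}$ is at least $\log\int w$. In particular, the worst-case regret is at least $\log\int\max_\theta p_\theta$. For $m$ stages with the same list, this is at least*
$$\log\sum_{i_1,\dots,i_m}\max_\theta\prod_{j=1}^m\frac{e^{\theta^Tx_{i_j}}}{\sum_le^{\theta^Tx_l}}.\tag{5}$$

*Proof.* Given the past, a stage contributes the factor $h_i(T)\exp(-\int_0^T\sum_lh_l)$ to $e^{-\ell(h)}$, with time measured from the start of the stage. This factor has total mass at most $1$. Hence $\int e^{-\ell(h)}\le1$, which gives the first claim. For (5), integrate over the durations before maximizing over $\theta$. ∎

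**Lemma 4.** *The quantity $R_{m,N}(d,D)$ is nondecreasing in each argument, and $R_{gm,gN}(gd,\sqrt gD)\ge gR_{m,N}(d,D)$ for every integer $g\ge1$. The same holds for $R_m(d,D)$.*

*Proof.* Monotonicity is immediate. Run $g$ studies in succession, in orthogonal subspaces of dimension $d$. Given the earlier studies, the forecaster induces a forecaster on the next one, on which we can force a regret arbitrarily close to $R_{m,N}(d,D)$. The sum of the $g$ comparators has norm at most $\sqrt gD$. ∎

**Lemma 5.** *Let $Z_k(a)=\mathbb Ee^{aU_1}$, where $U$ is uniform on the unit sphere of $\mathbb R^k$. For $a>0$:*

1. *$e^{-a}Z_k(a)\le3^k(k/a)^{(k-1)/2}$;*
2. *$Z_k'(a)/Z_k(a)\ge1/4$ if $a\ge5k$;*
3. *$a-\log Z_k(a)\gtrsim k\log(1+a/k)$ if $k\ge2$.*

*Proof.* The first claim is clear for $k=1$. For $k\ge2$, the density of $U_1$ is
$$\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}(1-s^2)^{(k-3)/2}.$$
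Bound $Z_k(a)$ by twice the integral over $[0,1]$, and bound $(1+s)^{(k-3)/2}$ by $2^{k/2}$. The remaining Gamma integral gives $e^{-a}Z_k(a)\le2^{1+k/2}\Gamma(k/2)a^{-(k-1)/2}$. Finally, $\Gamma(k/2)\le k^{(k-1)/2}$.

For the second claim, the sphere has a $1$-net of at most $3^k$ points, so $\mathbb P(U_1\ge1/2)\ge3^{-k}$. By convexity of $\log Z_k$,
$$\frac{Z_k'(a)}{Z_k(a)}\ge\frac{\log Z_k(a)}a\ge\frac12-\frac{k\log3}a\ge\frac14.$$

For the third claim, the even moments of $U_1$ are at most those of $\mathcal N(0,1/k)$, so $\log Z_k(a)\le a^2/(2k)$. The function $a-\log Z_k(a)$ is nondecreasing, and is therefore at least $\min(a,k)/2$. For $a\ge k$, the first claim shows that it is also at least $\frac k4\log(a/k)-k\log3$. These two bounds give the result. ∎

### C.2 Proof of Theorem 3

Let $b=D/\sqrt m$, and let $A_1$ and $A_2$ be the two terms in the minimum. If $b\le1$, then
$$A_1\le mb\le2m\log(1+b).\tag{6}$$

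*Upper bound.* Theorem 2 gives $R_{m,N}\le2A_1$. By (6), this suffices when $b\le1$.

For each $I\subset\{1,\dots,N\}$ of size $m$, consider the following expert. It gives hazard zero to the individuals outside $I$. It embeds the covariates of the individuals in $I$ isometrically in $\mathbb R^m$, by Gram–Schmidt as they arrive, and applies Theorem 2 to them in dimension $m$. If $I$ contains all individuals with an event, this expert has regret at most $m\psi(b)$, because the other individuals contribute nonnegative terms to $\ell(\theta)$. The uniform mixture over $I$ gives
$$R_{m,N}\le\log\binom Nm+m\psi(b)\le m\log\frac{eN}m+2m\log(1+b).$$
This is $O(A_2)$ when $b>1$.

*Lower bound in dimension one.* Take $\Theta=[-c,c]$ and $j$ stages, each with one individual of covariate $1$. If $T$ is the total duration, then
$$\int\max_\theta p_\theta=\int_0^\infty\max_{|\theta|\le c}e^{j\theta-Te^\theta}\frac{T^{j-1}}{\Gamma(j)}\,dT=1+2c\,\frac{j^je^{-j}}{\Gamma(j)}.$$
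The second term comes from $T\in[je^{-c},je^c]$. The two tails contribute the probabilities that a Gamma$(j)$ variable is below and above $j$, which sum to $1$. Since $j!\le e\,j^{j+1/2}e^{-j}$, Lemma 3 gives
$$R_{j,j}(1,c)\ge\log(1+2c\sqrt j/e).\tag{7}$$

*Lower bound for $m\ge d$.* Apply Lemma 4 and (7) with $g=d$, $c=D/\sqrt d$ and $j=\lfloor m/d\rfloor\ge m/(2d)$. We obtain $R_{m,m}\ge d\log(1+z/2)$. This proves (3) and $R_{m,N}\gtrsim A_1$.

*Lower bound for $m<d$.* The choice $g=m$, $j=1$, $c=b$ gives
$$R_{m,N}\ge m\log(1+2b/e)\gtrsim m\log(1+b).\tag{8}$$
Put $k=\lfloor d/m\rfloor$ and $K=\lfloor N/m\rfloor$. If $k=1$ or $b\le1$, then $A_1\le2m\log(1+b)$. If $K=1$ and $b>1$, then $A_2\le2m\log(1+b)$. In these cases (8) suffices, so we assume $k,K\ge2$.

Consider one stage with $K$ covariates drawn independently and uniformly from the sphere of $\mathbb R^k$. In (5), choose $\theta=bx_i$ for the outcome $i$. Let $y=b-\log Z_k(b)$. By Jensen's inequality, the expectation of the sum is at least $K/(1+(K-1)e^{-y})$. Some list attains this value, so
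$$R_{1,K}(k,b)\ge F(y):=-\log\big(1/K+(1-1/K)e^{-y}\big).$$
The function $F$ is increasing and concave, with $F(0)=0$ and $F(\log K)=\log\frac{K^2}{2K-1}\ge\frac13\log K$. Hence $F(y)\ge\frac13\min(y,\log K)$.

We have $mk\ge d/2$, $b/k\ge z$ and $K^2\ge N/m$. Lemmas 4 and 5 now give $R_{m,N}\gtrsim\min\{A_1,m\log(N/m)\}$. Adding (8) proves the lower bound. The statement about $R_m$ follows by letting $N\to\infty$. ∎

### C.3 Proof of Theorem 4

*Upper bound.* For $x\in\mathcal X$, the derivative of $\log\det((1-s)M+sxx^T)$ at $s=0$ is nonpositive. This is the Kiefer–Wolfowitz inequality $x^TM^{-1}x\le d$. Apply Lemma 2 with
$$\Sigma=(mM)^{-1},\qquad\pi(da)=C_m^{-1}e^{-\sqrt m\,\mathrm{dist}(a,\Theta)^2}da.$$
By dominated convergence, $C_m\to\mathrm{Vol}(\Theta)$. The event term is at most $d/2$. For $\theta\in\Theta$, the divergence is at most
$$-\frac d2\log(2\pi e)+\frac12\log\det(mM)+\log C_m+\sqrt m\,\mathrm{tr}\,\Sigma.$$
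The last term tends to zero, which gives the upper bound on $R_m$.

*Lower bound.* Write $M$ as a finite convex combination $\sum_j\alpha_jy_jy_j^T$ with $y_j\in\mathcal X$ and $\alpha_j>0$. For each $j$, run $m_j=\lfloor m\alpha_j\rfloor$ stages with one individual of covariate $y_j$, and let $T_j$ be their total duration. Under $p_\theta$, the variables $e^{\theta^Ty_j}T_j$ are independent with laws Gamma$(m_j)$. Define
$$\hat\theta=-M^{-1}\sum_j\alpha_jy_j\log(T_j/m_j).$$
The law of $\sqrt m(\hat\theta-\theta)$ does not depend on $\theta$. By the central limit theorem, it converges to $\mathcal N(0,M^{-1})$.

Partition $\mathbb R^d$ into cubes $Q$ of side $\varepsilon/\sqrt m$, with centres $\theta_Q$. Then
$$\int\max_\theta p_\theta\ge\sum_{Q:\,\theta_Q\in\Theta}\mathbb P_{\theta_Q}(\hat\theta\in Q)=(1+o(1))\,\mathrm{Vol}(\Theta)\,\frac{m^{d/2}}{\varepsilon^d}\,\mathcal N(0,M^{-1})\big([-\tfrac\varepsilon2,\tfrac\varepsilon2]^d\big).$$
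Let $m\to\infty$ and then $\varepsilon\to0$. The Gaussian density at zero is $(2\pi)^{-d/2}\sqrt{\det M}$, so Lemma 3 gives the lower bound on $R_{m,m}$. ∎

### C.4 Proof of Theorem 5

We use the recursion
$$\kappa(k,0)=0,\qquad\kappa(k,j)=\frac{k+1}2+\frac12\kappa(k-1,j-1).\tag{9}$$

#### Upper bound

Each expert guesses a ball that contains $\theta$ and predicts the smallest hazard in that ball. After each event it guesses a smaller ball of lower dimension. The use of enlarged parameter sets is in the spirit of the Steiner potentials of [10].

*The experts.* Let $r_j=d(D/d)^{2^{-j}}$, so that $r_0=D$, $r_j\ge d$ and $r_{j+1}=\sqrt{dr_j}$. Let $\xi_1,\dots,\xi_m$ be the successive event covariates, completed with zeros if there are fewer than $m$ events.

Set $E_0=\mathbb R^d$, and let $P_j$ be the orthogonal projection onto $E_j$. By a fixed measurable rule, choose a unit vector $e_{j+1}\in E_j$ with $P_j\xi_{j+1}=\|P_j\xi_{j+1}\|e_{j+1}$. Set $E_{j+1}=E_j\cap e_{j+1}^\perp$.

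*Phase $j$* starts just after the $j$-th event and includes the next event. An expert is a sequence of $m$ points, which under the prior are independent and uniform in the unit balls of $\mathbb R^d,\dots,\mathbb R^{d-m+1}$. At the start of phase $j<m$, the space $E_j$ is known. An isometry and a dilation then turn the corresponding point into a vector $c_j$, uniform in the ball of radius $3r_j$ of $E_j$. Put
$$b_0=0,\qquad b_{j+1}=b_j+c_j-(r_j-d)e_{j+1}.$$
In phase $j<m$, the expert gives covariate $x$ the log-hazard
$$g_j(x)=(b_j+c_j)^Tx-(r_j+1)\|P_jx\|-j.$$
In phase $m$ it gives hazard zero. These forecasts use only the past.

*Good experts.* Fix the data and $\theta\in\Theta$. Starting from $v_0=\theta$ and $\eta_0=0$, we maintain
$$\theta=b_j+v_j+\eta_j,\qquad v_j\in E_j,\quad\|v_j\|\le r_j,\quad\|\eta_j\|\le j.$$
Call $c_j$ *good* if
$$c_j=v_j+(r_j-d+\alpha)e_{j+1}-v_{j+1}$$
for some $\alpha\in[0,1]$ and $v_{j+1}\in E_{j+1}$ with $\|v_{j+1}\|\le r_{j+1}$. The decomposition then holds at step $j+1$, with $\eta_{j+1}=\eta_j-\alpha e_{j+1}$. Moreover,
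$$\|c_j-v_j\|\le1+\sqrt{(r_j-d)^2+dr_j}\le r_j+1.$$
It follows that for every $x\in\mathbb B$,
$$g_j(x)-\theta^Tx=(c_j-v_j)^TP_jx-(r_j+1)\|P_jx\|-\eta_j^Tx-j\le0.$$
At $x=\xi_{j+1}$, the first term equals $(r_j-d+\alpha)\|P_jx\|$. The difference is then at least $-(d+1)-2j\ge-3d$. Hence an expert whose $c_j$ are all good has loss at most $\ell(\theta)+3md$.

*Their prior mass.* Let $k=d-j$. Given good earlier points, the good $c_j$ form a cylinder of height $1$ and radius $r_{j+1}$. It lies in the ball of radius $2r_j+1\le3r_j$. The volumes of unit balls satisfy $V_k\le2V_{k-1}$, so the cylinder has conditional probability
$$\frac{V_{k-1}(dr_j)^{(k-1)/2}}{V_k(3r_j)^k}\ge\frac1{2d\,3^k}\Big(\frac d{r_j}\Big)^{(k+1)/2}\ge e^{-3d}\Big(\frac d{r_j}\Big)^{(k+1)/2}.$$
By Lemma 1 and (9), the regret of the mixture is at most
$$6md+\sum_{j=0}^{m-1}\frac{d-j+1}2\,2^{-j}\log\frac Dd=6md+\kappa(d,m)\log\frac Dd.$$

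#### Lower bound

For a compact set $\Theta$, let $W_j(\Theta)$ be the minimax regret over data sets made of $j$ stages with arbitrary lists in $\mathbb B$. We have $W_0=0$ and $W_m(D\mathbb B)\le R_m$, and $W_j\ge0$ by Lemma 3.

*Step 1: $W_j$ is invariant under translations.* Fix $\theta_0$ and $\varepsilon>0$. Take $q$ so large that $\nu(x)=\lfloor qe^{-\theta_0^Tx}\rfloor$ is at least $qe^{-\theta_0^Tx-\varepsilon}$ for all $x\in\mathbb B$.

Given a forecaster for $\Theta+\theta_0$, we simulate it on a virtual study. Each real individual $i$ is replaced by $\nu(x_i)$ copies, and real time $s$ corresponds to virtual time $s/q$. The real hazard of $i$ is the sum of the hazards of its copies, divided by $q$. If $i$ has the event, the virtual event goes to its copy with the smallest hazard.

The integral terms of the two forecasters are equal. In a stage won by $i$, the real forecaster therefore loses at most $\theta_0^Tx_i+\varepsilon$ more than the virtual one. Since $\nu(x)\le qe^{-\theta_0^Tx}$, the real loss of $\theta$ exceeds the virtual loss of $\theta+\theta_0$ by at least $\theta_0^Tx_i$. Thus $W_j(\Theta)\le W_j(\Theta+\theta_0)+j\varepsilon$. Letting $\varepsilon\to0$ and exchanging the two sets gives equality.

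Rotation invariance is clear. We may therefore write $W_j(k,r)$ for the value at any $k$-dimensional ball of radius $r$.

*Step 2: one stage.* Let $1\le k\le d$ and $r\ge10d$, and let $\Theta$ be the centred ball of radius $r$ in $\mathbb R^k\subset\mathbb R^d$. Write $Z=Z_k$. By the uniform law of large numbers, there are unit vectors $x_1,\dots,x_K\in\mathbb R^k$ such that
$$\sum_le^{\theta^Tx_l}\le2KZ(\|\theta\|)\qquad\text{for all }\theta\in\Theta.$$
Use this list in the first stage. For $a\in[r/2,r]$, associate with the outcome $(T,i)$, where $T=1/(KZ(a))$, the disc
$$\Theta_{a,i}=\big\{(a-2d)x_i+v:\ v\in\mathbb R^k,\ v\perp x_i,\ \|v\|\le\sqrt{dr}\big\}.$$
On this disc, $\|\theta\|^2\le(a-2d)^2+2ad\le a^2$. Hence $\Theta_{a,i}\subset\Theta$, and all its points satisfy
$$p_\theta(T,i)\ge w(T,i):=e^{a-2d-2}.$$
Set $w=0$ on the other outcomes. Changing variables from $T$ to $a$ and using Lemma 5, we get
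$$\int w=e^{-2d-2}\int_{r/2}^r\frac{e^a}{Z(a)}\frac{Z'(a)}{Z(a)}\,da\ge e^{-2d-2}\,\frac r8\,3^{-k}\Big(\frac r{2k}\Big)^{(k-1)/2}\ge e^{-8d}\Big(\frac rd\Big)^{(k+1)/2}.$$
By Lemma 3, for any forecaster and any $\varepsilon>0$, some outcome gives a first-stage regret of at least $\log\int w-\varepsilon$ against *every* point of its disc. Playing the remaining stages against that disc yields
$$W_j(k,r)\ge\frac{k+1}2\log\frac rd-8d+W_{j-1}\big(k-1,\sqrt{dr}\big).\tag{10}$$

*Step 3: induction.* We claim that $W_j(k,r)\ge\kappa(k,j)\log(r/d)-8jd$ whenever $0\le j\le k\le d\le r$. This holds for $j=0$. For $j\ge1$ and $r<10d$, the right side is negative. For $j\ge1$ and $r\ge10d$, it follows from (9), (10) and the induction hypothesis. Taking $(j,k,r)=(m,d,D)$ completes the proof. ∎

### C.5 Proof of Theorem 6

By Theorem 2, only the lower bound is needed. It suffices to consider sequences with $m,d\to\infty$ and $z\to z_0\in[0,\infty]$.

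Use $m$ stages with the list $\{\pm d^{-1/2}\}^d$. For $\theta\in\Theta$, we have $\sum_le^{\theta^Tx_l}\le2^de^{D^2/(2d)}$. Let $\mu_m$ be the law of a sum of $m$ independent uniform signs divided by $\sqrt m$, and let $\zeta\sim\mu_m^{\otimes d}$. Then (5) gives
$$R_m\ge\log\mathbb E\exp\big(z\sqrt d\,\|\zeta\|\big)-\frac{dz^2}2.\tag{11}$$

*Case $z_0=0$.* We have $\mathbb E\|\zeta\|^2=d$ and $\mathbb E\|\zeta\|^4\le d^2+2d$. Hölder's inequality gives $\mathbb E\|\zeta\|\ge d/\sqrt{d+2}$. By Jensen's inequality in (11), $R_m\ge(1-o(1))dz$, as required.

*Case $0<z_0<\infty$.* Let $f\ge0$ be continuous, compactly supported and not identically zero. Let $Q_m$ and $Q$ be the probabilities proportional to $f\mu_m$ and $f\mathcal N(0,1)$. By the central limit theorem, the second moment of $Q_m$ tends to that of $Q$, and $\mathrm{KL}(Q_m\|\mu_m)\to\mathrm{KL}(Q\|\mathcal N(0,1))$. By Jensen's inequality, the logarithm in (11) is at least
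$$z\sqrt d\;\mathbb E_{Q_m^{\otimes d}}\|\zeta\|-d\,\mathrm{KL}(Q_m\|\mu_m).$$
The $Q_m$ have a common bounded support, so $\|\zeta\|^2/d$ has variance $O(1/d)$ under $Q_m^{\otimes d}$. Therefore
$$\liminf\frac{R_m}d\ge z_0\Big(\int s^2\,Q(ds)\Big)^{1/2}-\mathrm{KL}(Q\|\mathcal N(0,1))-\frac{z_0^2}2.$$
Let $\beta$ correspond to $z_0$, and let $Q$ approach $\mathcal N(0,\beta^2)$ through continuous cutoffs. Since $\beta-z_0=1/\beta$, the right side tends to
$$\log\beta+\frac12-\frac{(\beta-z_0)^2}2=\psi(z_0).$$

*Case $z_0=\infty$.* Here $\psi(z)\sim\log z$. If $m\ge d$, we use (3). If $m<d$, fix an integer $j\ge1$ and put $g=\lfloor m/j\rfloor$ and $k=\lfloor d/g\rfloor$. Eventually
$$k\ge j,\qquad gk\ge\frac{j}{j+1}\,d,\qquad\frac D{k\sqrt g}\ge\frac z{\sqrt{2j}}\ge1.$$
Apply Lemma 4 to $g$ studies with dimension $k$, radius $D/\sqrt g$ and $j$ events each. Since $\kappa(k,j)\ge(1-2^{-j})k$, Theorem 5 gives
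$$R_m\ge\frac j{j+1}(1-2^{-j})\,d\log\frac z{\sqrt{2j}}-8jd.$$
Divide by $d\log z$, pass to the limit along the sequence, and then let $j\to\infty$. ∎
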